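# The Width of Graphical Models for Mallows Preferences

Claude

*Autonomous unpublished manuscript*

## Abstract

Translating a preference distribution into a Bayesian network helps exact inference when the network has small width, the base-2 logarithm of its largest junction-tree table. We determine the smallest possible width for the Mallows model over $m$ items, among networks that contain all pairwise comparisons and any hidden variables. For exact representation it is $m\log m-m\log\log m+O(m)$, at every dispersion $\phi$. For any fixed total variation error in $(0,1)$, we determine it up to a constant factor and an additive $O(\log m)$ at every $\phi$, and obtain the leading constant for $\phi=1-m^{-\alpha}$, $0<\alpha<1$. With such an error, polynomial tables suffice exactly when $1-\phi=\Omega(1/\sqrt{\log m})$. Evidence can destroy this regime: for fixed $\phi<1$, conditioning on $m/2$ suitable disjoint comparisons raises the width needed for approximation from $O(\log m)$ to $(\frac12+o(1))\,m\log m$. No complexity assumptions are used.

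## 1 Introduction

Systems that reason about preferences typically observe some pairwise comparisons and are asked about others. A standard prior for this task is the model of Mallows [1957], in which the probability of a ranking decays geometrically with its distance from a reference ranking. Inference in this model is hard under general evidence [Lu and Boutilier, 2014].

Kenig and Kimelfeld [2017] proposed handing the task to algorithms for Bayesian networks. They follow the position of each item through the Repeated Insertion Model (RIM) of Doignon *et al.* [2004], and build a network from the temporal independences of that process. The network is tractable when the compared pairs follow one another along the reference ranking, but its width is not bounded in general. Kenig *et al.* [2018] later bounded the cost of inference in terms of the cover width of the evidence, and Pérez [2026] studies networks over relative-rank variables.

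We ask whether better hidden variables could make the width small. We require only that the comparisons be variables of the network, so that any partial order can be entered as evidence or posed as a query. Everything else is unrestricted. Our bounds concern such networks. They do not bound the running time of arbitrary algorithms, or the width of a network that omits most comparisons in order to compute a single probability.

The closest earlier result we know is due to de Haan [2018], who showed that decomposable Boolean circuits for linear orders have optimal size $2^{\Theta(m)}$. Through the connection between width and rectangle covers [Briquel *et al.*, 2011; Mengel and Wallon, 2020], his proof gives width $\Omega(m)$ for exact networks. This leaves open whether a network can match the elementary $2^m\mathrm{poly}(m)$ dynamic program over subsets of items. Unconditional lower bounds under total variation error are known for other distributions and circuit classes [Leland and Choi, 2025], but we know of none for networks representing Mallows comparisons.

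**Contributions.** For networks that contain all comparisons, we prove the following.

1. The optimal exact width is $m\log m-m\log\log m+O(m)$ (Theorem 1). Every junction tree therefore has a table with $(m!)^{1-o(1)}$ entries.
2. For fixed error, the optimal width is governed by
$$W=\max_{1\le n\le m}\log\big(n!\,\phi^{n(n-1)/2}\big)\quad\text{and}\quad s=1+\phi+\dots+\phi^{m-1}.$$
Up to an additive $O(\log m)$, it is $\Theta(W+s\sqrt{\log m})$. It is asymptotic to $W$ when $W$ dominates the other two terms (Theorem 2). The upper bound uses differences of the position variables of Kenig and Kimelfeld.
3. There is evidence consisting of $m/2$ disjoint comparisons whose posterior needs width $(\frac12-o(1))\,m\log m$, at every dispersion and every fixed error, although its probability has a product formula (Theorem 3).

**Roadmap.** Section 2 gives definitions. Section 3 develops the lower-bound method. Section 4 treats the Mallows model, Section 5 treats the posterior, and Section 6 concludes.

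## 2 Preliminaries

### 2.1 Mallows and Repeated Insertion

Logarithms are to base 2. The items are $[m]=\{1,\dots,m\}$, with reference ranking $1,\dots,m$. We write $r(v)$ for the position of $v$ in a ranking $r$, and $u\succ v$ when $r(u)<r(v)$. For $i<j$, the *comparison* $Y_{ij}$ is the indicator of $j\succ i$. We identify a ranking with its vector $\mathbf Y$ of comparisons, whose sum is its number of inversions, $\mathrm{inv}(r)$.

For $\phi\in(0,1]$, put $z_j=1+\phi+\dots+\phi^{j-1}$ and $Z_m=z_1\cdots z_m$. The Mallows distribution is $M_m(r)=\phi^{\mathrm{inv}(r)}/Z_m$. Conditioning it on a partial order $\nu$ gives the *posterior* $P_\nu$.

Let $s=z_m=\Theta(\min(m,1/(1-\phi)))$ and $\delta=\ln(1/\phi)$. Since $1-\phi\le\delta$ and $z_j/j$ is nonincreasing,
$$z_n\ge\tfrac12\min(n,1/\delta),\qquad Z_n\ge(z_n/e)^n.\tag{1}$$

RIM generates $M_m$ by inserting the items $t=1,\dots,m$ in turn. Item $t$ goes to position $j\le t$ with probability $\phi^{t-j}/z_t$, independently of the past. Following Kenig and Kimelfeld, $r^t$ is the ranking at time $t$, and $X_i^t$ is the position of $i$ in it.

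We use three standard facts (see, e.g., [Bhatnagar and Peled, 2015]).

- The rankings induced on disjoint intervals of items are independent Mallows rankings with dispersion $\phi$.
- Reversing both the labels and the positions preserves $M_m$.
- $M_m$ can be generated *from the top*: when $n$ items remain, the $j$th smallest is placed next with probability $\phi^{j-1}/z_n$.

### 2.2 Networks and Their Width

A *network* is a finite set of finite-valued variables, including every $Y_{ij}$, whose joint distribution is proportional to a product of nonnegative factors. This covers Bayesian networks, with or without observed nodes. We write $Q$ for the distribution of $\mathbf Y$ in the network. It may give positive probability to intransitive vectors.

A *tree decomposition* is a tree of bags of variables, such that the variables of each factor lie in a common bag, and the bags containing each variable form a nonempty subtree.

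**Definition 1** (Width). *The width of a network is the least $w$ such that, in some tree decomposition, every bag has at most $2^w$ joint assignments. For a distribution $P$ on rankings, $w_\varepsilon(P)$ is the least width of a network whose $Q$ is within total variation distance $\varepsilon$ of $P$.*

Thus $2^w$ is the size of the largest table in optimal bucket elimination [Dechter, 1999]. For binary variables, $w$ is the treewidth plus one. Restricting $P$ to a subset of the items cannot increase $w_\varepsilon$, because the other comparisons can be regarded as hidden.

## 3 A Method for Lower Bounds

In this section there are $n\ge3$ items. A bag splits the comparisons into three conditionally independent classes. We choose the bag so that each class can largely be guessed from the other two. The bag must then carry the information that they share.

### 3.1 Choosing a Bag

Fix integers $\theta\ge2$ and $q\ge1$. A pair $\{u,v\}$ is *$x$-short* if $|u-v|\le x$. For $x\le n-1$, every item lies in at least $x$ such pairs.

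**Definition 2** (Pure and mixed items). *An item is $x$-pure for a set $F$ of pairs if fewer than $\theta$ of its $x$-short pairs lie outside $F$. Given a partition of the pairs into $F_1,F_2,F_3$, an item is $x$-mixed if it is $x$-pure for none of them.*

De Haan [2018, Lemma 4] finds $\Omega(n)$ items with many pairs on both sides of a balanced bipartition. We need a nearly optimal count at many scales simultaneously. We obtain it by orienting the tree, as in the theory of tangles [Robertson and Seymour, 1991].

**Lemma 1.** *For every network of width $w$, there is a partition $F_1,F_2,F_3$ of the pairs with the following properties, where $\mathbf Y_c$ denotes the comparisons in $F_c$.*

1. *$Q$ is a mixture of at most $2^w$ distributions, under each of which $\mathbf Y_1,\mathbf Y_2,\mathbf Y_3$ are independent.*
2. *For every integer $x$ with $n/q\le x+1\le n$, at least $x+1-6q\theta$ items are $x$-mixed.*

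*Proof.* We begin with a claim.

(∗) If $F$ and $F'$ are disjoint, no interval of $x+1$ items contains both $2\theta$ items that are $x$-pure for $F$ and $2\theta$ items that are $x$-pure for $F'$.

Suppose two such sets exist. Then $x\ge2\theta-1$. Every pair lies outside $F$ or outside $F'$, so an item pure for both would have at most $2\theta-2$ short pairs. The sets are therefore disjoint. There are $4\theta^2$ short pairs between them, whereas purity allows at most $4\theta(\theta-1)$. This proves (∗).

Call $F$ *large* if, for some $x$ in the stated range, every interval of $x+1$ items contains at least $2q\theta$ items that are $x$-pure for $F$. A single pair is not large, since largeness forces $x-1\ge\theta$.

Two disjoint sets $F,F'$ cannot both be large. Suppose they are, at scales $x\le x'$. Then at least $2q\theta$ items are $x$-pure for $F'$. Since $q$ intervals of $x+1$ items cover $[n]$, one of them contains $2\theta$ such items, contradicting (∗).

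Take an optimal tree decomposition. Attach a new leaf bag $\{Y_{ij}\}$ for every pair, and duplicate bags so that all degrees are at most three. Keep the subtree spanned by the new leaves and suppress its nodes of degree two. Each edge now splits the pairs into two sides.

Direct each edge away from a side that is not large, with leaf edges directed away from their leaves. Some internal node is a sink. Its three branches define $F_1,F_2,F_3$, none of which is large. Conditioning on its bag proves the first property.

Suppose the second property fails at $x$. Then in every interval of $x+1$ items, some class has more than $2q\theta$ pure items. At least $2q\theta$ of them remain when the interval is shifted by one. By (∗), the class is the same for all intervals. It is therefore large, a contradiction. □

### 3.2 Locating Items

We reveal the items in random order, a device familiar from entropy proofs such as that of Radhakrishnan [1997]. Let $r\sim P$, and let $\tau$ be an independent uniform order of the items. For an item $v$ and a set $B\not\ni v$, let $B^\tau$ consist of the members of $B$ that precede $v$ in $\tau$. Its size is uniform on $\{0,\dots,|B|\}$. Define
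$$g(v,B)=\begin{cases}\min_{u\in B^\tau}|r(u)-r(v)|&\text{if }B^\tau\ne\emptyset,\\ 1+|r(v)-v|&\text{otherwise.}\end{cases}$$
Always $1\le g\le n$.

**Definition 3** (Locating). *The set $B$ locates $v$ at scale $a\ge1$ if $\mathbb E\log(1+g(v,B)/a)\le C_0$.*

Here $C_0$ is an absolute constant, large enough to cover the estimates below. Every set locates $v$ at scale $n$.

A *scale assignment* for $F_1,F_2,F_3$ gives a number $a_{v,c}$ to every item $v$ and class $c$. It is required that $v$ be located at scale $a_{v,c}$ by some set $B_{v,c}$ whose pairs with $v$ all lie outside $F_c$. The *cost* of the assignment is $A=\sum_{v,c}\log a_{v,c}$.

A mixture of $2^w$ product measures has dual total correlation [Han, 1978] at most $w$ [Austin, 2020, Proposition 8.1]. The next lemma adapts this idea to supports and to large errors.

**Lemma 2.** *Take the partition of Lemma 1. Suppose that $P(r)\le2^{-H}$ for all $r$, and that $P$ has a scale assignment of cost $A$.*

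*(a) If $P$ is uniform on all rankings and $Q$ has the same support, then $w\ge\log n!-A-O(n)$.*

*(b) For every $\beta\in(0,1)$ there is $C_\beta$ such that, if $w\le H-A-C_\beta n$, some set $T$ of rankings has $P(T)\ge1-\beta-2^{-n}$ and $Q(T)\le4\cdot2^{-n}$.*

*Proof.* Given the comparisons $\mathbf y_{-c}$ outside $F_c$, guess the positions of the items in the order $\tau$. If the earlier guesses are correct, we know the nearest members of $B_{v,c}^\tau$ above and below $v$, and their positions. Choose a side by a fair coin, and guess the distance $g\ge1$ with probability
$$\frac{a}{(g+a-1)(g+a)}\ge\frac1{a(1+g/a)^2},\qquad a=a_{v,c}.$$
If $B_{v,c}^\tau$ is empty, guess the sign of $r(v)-v$ and the value of $g$ in the same way. Abort if the guesses become inconsistent.

This defines sub-probability kernels $\pi_c(\mathbf y_c\mid\mathbf y_{-c})$. For every ranking $\mathbf y$,
$$\prod_c\pi_c(\mathbf y_c\mid\mathbf y_{-c})\ge2^{-A-\Xi(\mathbf y)},\qquad \Xi=3n+2\sum_{v,c}\log\Big(1+\frac{g(v,B_{v,c})}{a_{v,c}}\Big).\tag{2}$$
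Fix a $\tau$ for which $\mathbb E_P\Xi\le C_1n$, where $C_1=3+6C_0$.

(a) Assign each ranking $\mathbf y$ to a mixture component whose support contains it. That support is a product set consisting of rankings. Its size is thus at most $\prod_cN_c(\mathbf y)$, where $N_c(\mathbf y)$ counts the rankings that agree with $\mathbf y$ outside $F_c$. The chain rule for entropy gives
$$\log n!\le w+\sum_c\mathbb E_P\log N_c.$$
Each summand is the conditional entropy of $\mathbf Y_c$ given $\mathbf Y_{-c}$. By Gibbs' inequality and (2), their sum is at most $A+C_1n$.

(b) Put $\gamma=2^{-n}$ and $C_\beta=C_1/\beta+5$. Let $T$ consist of the rankings with $\Xi(\mathbf y)\le C_1n/\beta$ and $Q(\mathbf y)<2^{-H}/\gamma$. The first condition fails with $P$-probability at most $\beta$. The second fails for at most $\gamma2^H$ rankings. Hence $P(T)\ge1-\beta-\gamma$.

Now draw a component $\zeta$ and a vector $\mathbf y$ from the mixture. Each of the four inequalities
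$$Q(\zeta)\ge\gamma2^{-w},\qquad Q(\mathbf y_c\mid\zeta)\ge\gamma\,\pi_c(\mathbf y_c\mid\mathbf y_{-c})\quad(c=1,2,3)$$
fails with probability at most $\gamma$. For the last three, condition on $\zeta$ and $\mathbf y_{-c}$, use independence, and sum over the failing values of $\mathbf y_c$. If all four hold and $\mathbf y\in T$, then
$$Q(\mathbf y)\ge\gamma^42^{-w-A-C_1n/\beta}\ge2^{-H}/\gamma,$$
a contradiction. Thus $Q(T)\le4\gamma$. □

**Lemma 3.** *Under $M_n$:*

*(a) $\mathbb E\,g(v,\emptyset)\le3z_n$.*

*(b) If $|B|\ge2\sqrt n$ and $|u-v|\le x$ for all $u\in B$, then $B$ locates $v$ at scale $a=\max(1,z_n\phi^{-x}/|B|)$.*

*Proof.* The number $D=v-X_v^v$ of smaller items ranked after $v$ satisfies $\Pr(D\ge j)\le\phi^j$ and $D<n$. So $\mathbb ED\le z_n$. By symmetry, the same bound holds for the larger items ranked before $v$. This proves (a).

For (b), assume by symmetry that $b\ge|B|/2$ members of $B$ exceed $v$. Let $B'$ be those among them that lie in $B^\tau$, and let $N$ count the members of $B'$ ranked after $v$.

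Given $\tau$, the probability that $N=j$ is nondecreasing in $j\le|B'|$. Indeed, swapping $v$ with the nearest member of $B'$ above it is an injection that increases $N$ by one and reduces the number of inversions. For $b^{-1/2}\le\gamma\le1$, separating the event $|B'|<\gamma b$ gives
$$\Pr(N<\gamma^2b)\le\Big(\gamma+\frac1b\Big)+\Big(\gamma+\frac1{\gamma b}\Big)\le4\gamma.$$
Also $\Pr(\phi^D<\gamma)\le\gamma$.

Generate the ranking from the top until $v$ is placed. This determines $N$ and $D$. Suppose that $N\ge\gamma^2b$ and $\phi^D\ge\gamma$. Until another member of $B'$ is placed, each step places one with probability at least $N\phi^{D+x}/z_n\ge\gamma^3/(2a)$. Markov's inequality for the waiting time now gives
$$\Pr(g>a\gamma^{-4})\le7\gamma.$$
For $\gamma<b^{-1/2}$ this probability is zero, because $g\le n\le b^2$. Integrating the tail proves (b). □

## 4 The Width of the Mallows Model

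### 4.1 Exact Networks

Our networks track how far each item has yet to move.

**Definition 4** (Remaining displacement). *For $i\le t$, let $S_t(i)=X_i^m-X_i^t$. This is the number of items $j>t$ with $j\succ i$.*

The vectors $S_m=0,S_{m-1},\dots,S_1$ form a Markov chain. To see this, condition on all comparisons that involve an item greater than $t$. They determine $S_m,\dots,S_t$. The conditional law of $r^t$ is $M_t$ restricted to the rankings along which $S_t$ is nondecreasing, so it depends only on $S_t$. Finally,
$$S_{t-1}(i)=S_t(i)+Y_{it}\qquad(i<t).\tag{3}$$

Storing two consecutive states in one bag would double the width. We avoid this by updating the state in place, as in [Burckel *et al.*, 2014].

**Lemma 4.** *Let $a,b$ be integers. Consider a Markov chain with a fixed initial state and $m-1$ steps. Suppose it has at most $2^a$ states at each time, each with at most $2^b$ successors and at most $2^b$ predecessors. If each comparison is a function of one transition, then their distribution is represented by a binary Bayesian network of width at most $a+b+1$, with $O(m^2+m(a+b))$ nodes.*

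*Proof.* Keep a register of $a+b$ binary nodes. To overwrite a bit or emit a comparison, create a node whose parents are the current register. The sets consisting of the register and the new node form a path decomposition.

Store the state in $a$ bits. To take a step, sample the index of its successor into the other $b$ bits, one bit at a time, and emit the comparisons. The map from (state, successor index) to (new state, predecessor index) is injective, so it extends to a permutation of $\{0,1\}^{a+b}$. By the theorem of Beneš [1964], every permutation of $\{0,1\}^d$ is a composition of $2d-1$ permutations, each changing only one fixed coordinate. Apply these to the register. □

**Theorem 1.** *Uniformly in $\phi\in(0,1]$,*
$$w_0(M_m)=m\log m-m\log\log m+O(m).$$
*The lower bound holds for every distribution whose support is the set of all rankings.*

*Proof.* Assume that $m$ is large. Apply Lemma 1 with $q=1$ and $\theta=\lceil m/\log m\rceil$, and let $P$ be uniform. Let $c_v$ be the class containing the most pairs at $v$.

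Lemma 3 with $\phi=1$ allows $a_{v,c}=O(1)$ for $c\ne c_v$, using the pairs in class $c_v$. It allows $a_{v,c_v}=\log m$ when $v$ is $(m-1)$-mixed. For the at most $6\theta$ other items, take $a_{v,c_v}=m$. The cost is $m\log\log m+O(m)$, and Lemma 2(a) gives the lower bound.

For the upper bound, apply Lemma 4 to $(S_t)$. By (3), we can take $b=O(m)$. With $j=m-t+1$, the vector $S_t$ has at most $j^{m+1-j}$ values. Write $j=\lambda m/\log m$. If $\lambda\le1$, the logarithm of this count is at most $m\log(m/\log m)$. If $\lambda>1$, then $(j-1)\log j\ge\lambda m/2$, so the logarithm exceeds that bound by at most $m(\log\lambda-\lambda/2)\le m$. □

Every ranking of an antichain extends to a linear extension. Hence, if $\nu$ leaves $n\ge2$ items pairwise incomparable, then $w_0(P_\nu)\ge n\log n-n\log\log n-O(n)$.

### 4.2 Approximate Networks

Let $n_*$ attain the maximum defining $W$. Comparing it with its neighbors gives
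$$n_*\phi^{n_*-1}\ge1,\qquad\text{and}\qquad(n_*+1)\phi^{n_*}\le1\ \text{ if }n_*<m.\tag{4}$$
Together with (1), these imply
$$\tfrac12n_*\log n_*-O(n_*)\le W\le n_*\log n_*,\qquad s\le2n_*,\qquad n_*=O(s\log2n_*).\tag{5}$$
For the middle inequality when $n_*<m$, use $s\le n_*/(1-\phi^{n_*})$. Put $\Delta=n_*\log\log4n_*$, which is $o(W)$ as $W\to\infty$.

**Theorem 2.** *Fix $\varepsilon\in(0,1)$. The following hold for all $m\ge2$ and $\phi\in(0,1]$, with constants depending only on $\varepsilon$.*

*(a) $w_\varepsilon(M_m)\ge W-O(\Delta)$.*

*(b) There is a constant $C$ such that $w_\varepsilon(M_m)=\Omega(s\sqrt{\log m})$ whenever $s\ge C\sqrt{\log m}$.*

*(c) $w_\varepsilon(M_m)\le W+O(\Delta+s\sqrt{\log m}+\log m)$. This is attained by a binary Bayesian network with polynomially many nodes.*

Consequently,
$$w_\varepsilon(M_m)+\log m=\Theta\big(W+s\sqrt{\log m}+\log m\big).$$
By (5), $W=O(s\log^22s)$. So the width is $O(\log m)$, and the tables are polynomial, exactly when $1-\phi=\Omega(1/\sqrt{\log m})$.

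**Example 1.** *Let $\phi=1-m^{-\alpha}$ for fixed $0<\alpha<1$. Then $n_*\sim\alpha m^\alpha\ln m$ and $W$ dominates the other terms. For every fixed $\varepsilon\in(0,1)$,*
$$w_\varepsilon(M_m)\sim\tfrac12\alpha^2m^\alpha(\ln m)(\log m).$$

*Proof of Theorem 2(a).* Restrict to the first $n=n_*$ items. We may assume that $n$ is large. Put
$$\ell=\log n,\quad q=\lceil\ell\rceil,\quad\theta=\lceil n/\ell^2\rceil,\quad x_0=\lceil n/q\rceil+6q\theta=\Theta(n/\ell).$$
By (4), $\delta=O(\ell/n)$, so $\phi^{-x_0}=O(1)$. By (1), we can take $H=\log Z_n\ge n\log n-O(n\log\ell)$.

Apply Lemma 1, and let $c_v$ be the class containing the most $x_0$-short pairs at $v$. Lemma 3 allows $a_{v,c}=O(\ell)$ for $c\ne c_v$.

For each $j\le n-1-x_0$, at least $j$ items are $(j+x_0)$-mixed. Choose distinct items $v_j$ greedily so that $v_j$ is $(j+x_0)$-mixed. Lemma 3 allows the remaining scale of $v_j$ to be $O(\ell^2\phi^{-j})$. For the other $O(n/\ell)$ items use scale $n$. Then
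$$A\le\tbinom n2\log(1/\phi)+O(n\log\ell),\qquad\text{so}\qquad H-A\ge W-O(\Delta).$$
Take $\beta=(1-\varepsilon)/2$. If $w\le H-A-C_\beta n$, then Lemma 2(b) makes the distance at least $1-\beta-5\cdot2^{-n}>\varepsilon$. □

Part (b) comes from rare events. Somewhere in a long ranking, several items travel unusually far, and a narrow network cannot reproduce the resulting comparisons.

*Proof of Theorem 2(b).* If $s\ge m^{1/4}$, then (a) and (5) suffice. Assume $s<m^{1/4}$. We choose a large absolute integer constant $\kappa$, and then take $C$ large in terms of $\kappa$ and $\varepsilon$. This also makes $s$ and $m$ large. Set
$$h=\lceil s\rceil,\qquad\rho=\Big\lfloor\sqrt{\ln m/(16\kappa)}\Big\rfloor,\qquad n=\rho h,\qquad k=\kappa\rho.$$
Then $\rho\ge2$, $h\ge\max(36\rho,k,\kappa\log n)$, and $2\log m\le n\le\sqrt m$. Since $1-\phi\le1/s$, we have $\delta h\le4$. Thus $e^{-4}h\le z_n\le h$ and $\phi^{-nk}\le m^{1/4}$. The $O(\cdot)$ constants below do not depend on $\kappa$.

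*A perturbed distribution.* Draw $r\sim M_n$, remove a uniform set $U$ of $k$ items, and reinsert them uniformly at random. Let $P'$ be the resulting distribution. The transition kernel is symmetric and changes the number of inversions by at most $nk$. Hence, pointwise,
$$P'\le m^{1/4}M_n.\tag{6}$$
By (1), we can take $H=n\log h-O(n)$ for $P'$.

Write $g'$ for the value of $g$ after the perturbation. We need three facts about $P'$.

(i) *The empty set locates $v$ at scale $h$.* The position of $v$ changes by at most $k$ unless $v\in U$, which has probability $k/n$. Lemma 3(a) gives $\mathbb Eg'\le3h+2k\le5h$.

(ii) *Any set $B$ of at least $h/3$ items forming $h$-short pairs with $v$ locates $v$ at scale 1.* Before the perturbation, Lemma 3(b) gives scale $O(1)$. With probability $O(\kappa/h)$, either $B^\tau$ is empty, or $U$ contains $v$ or its nearest member of $B^\tau$. These events contribute $O(\kappa\log n/h)=O(1)$ to $\mathbb E\log(1+g')$. Otherwise the conditional mean of $g'$ is at most $g(n+1)/(n-k+1)\le2g$, and Jensen's inequality applies.

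(iii) *Any set $B$ of at least $\lfloor n/12\rfloor$ items locates $v$ at scale $h/\kappa=n/k$.* Condition on $U$ and $\tau$, and reinsert the $J=|U\cap B^\tau|$ relevant items last. They all miss the $t$ slots nearest to $v$ with probability at most $(1-t/n)^J$. So the conditional mean of $g'$ is at most $2n/(J+1)$, a bound that also holds for $J=0$. Vandermonde's identity gives
$$\mathbb E\Big[\frac1{J+1}\,\Big|\,\tau\Big]\le\frac{n+1}{(k+1)(|B^\tau|+1)}.$$
Therefore
$$\mathbb E\log\Big(1+\frac{kg'}n\Big)\le\mathbb E\log\Big(1+\frac{2(n+1)}{|B^\tau|+1}\Big)=O(1).$$

*One interval.* Suppose that a network has width $w\le n$, and restrict it to an interval of $n$ items. Apply Lemma 1 with $q=1$ and $\theta=\lfloor n/12\rfloor$. At least $n/2$ items are $(n-1)$-mixed.

Let $c_v$ be the class containing the most $h$-short pairs at $v$. Use (ii) for $c\ne c_v$. For $c=c_v$, use (iii) if $v$ is mixed and (i) otherwise. This gives
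$$H-A\ge\tfrac n2\log\kappa-O(n)\ge(C_{1/4}+1)n$$
once $\kappa$ is large. Lemma 2(b) and (6) yield an event $T$ with
$$M_n(T)\ge\tfrac12m^{-1/4},\qquad Q(T)\le4\cdot2^{-n}\le4/m^2.$$

*Many intervals.* Choose such an event in each of $\lfloor\sqrt m\rfloor$ disjoint intervals. Under $M_m$ they are independent, so their union has probability $1-o(1)$. Under $Q$ it has probability $o(1)$. Hence $w_\varepsilon(M_m)>n=\Omega(s\sqrt{\log m})$. □

For the upper bound, we count the likely values of $S_t$. Bounding the number of cuts by integer partitions is an idea we take from work on tournaments [Fomin and Pilipczuk, 2013]. We use the standard estimate
$$\prod_{j\ge1}(1-e^{-uj})^{-1}\le e^{\pi^2/(6u)}\qquad(u>0),$$
and its consequence that $2^{O(\sqrt N)}$ integer partitions have size at most $N$.

**Lemma 5.** *Let $t\le m$ and $K\ge1$. Cut a ranking from $M_t$ at $d$ prescribed places. With probability at least $1-e^{-K}$, the resulting ordered partition of $[t]$ lies in a fixed family of size $2^{O(sd+K)}$.*

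*Proof.* An ordered partition with $I$ inversions between its parts, and part sizes $t_i$, has probability $\phi^I\prod_iZ_{t_i}/Z_t\le\phi^I$.

Choose the parts one at a time. The choices of a part that create $j$ inversions with the remaining items inject into the integer partitions of $j$. Hence the square roots of the probabilities sum to at most $\Lambda^d$, where
$$\Lambda=\min\big(2^m,e^{\pi^2/(3\delta)}\big)=2^{O(s)}.$$
Put $\eta=e^{-K}\Lambda^{-d}$. The outcomes of probability below $\eta^2$ have total probability at most $\eta\Lambda^d=e^{-K}$. There are at most $\eta^{-2}$ others. □

*Proof of Theorem 2(c).* Put $K=\ln(3m^2/\varepsilon)$ and $n=n_*$, and fix $t$.

The *depth* of an item greater than $t$ is the number of items of $[t]$ ranked after it. The multiset $\mu$ of depths describes how $[t]$ is interleaved with the later items. Inversions split into those within $[t]$, those within the later items, and the sum $|\mu|$ of the depths. So $\mu$ is independent of $r^t$ and has probability proportional to $\phi^{|\mu|}$. This is also the law of a single cut of $M_m$, with both objects read as binary words. By Lemma 5, $\mu$ lies in a family of size $2^{O(s+K)}$, except with probability $e^{-K}$.

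Call $d\in[t-1]$ a *break* if it occurs in $\mu$. It separates the last $d$ items of $r^t$ from the others. The vector $S_t$ is determined by $\mu$ and the ordered partition obtained by cutting $r^t$ at all breaks.

All members of a set $D$ are breaks with probability at most $\prod_{d\in D}\phi^d$. Indeed, replacing one occurrence of each $d\in D$ by zero is an injection that lowers $|\mu|$ by $\sum_{d\in D}d$. Thus, for $y_d\ge0$,
$$\mathbb E\prod_{d\text{ a break}}(1+y_d)\le\exp\Big(\sum_{d<t}y_d\phi^d\Big).\tag{7}$$

*Breaks of depth at least $n$.* We need to consider these only if $n<t$. Then (4) gives $\phi^n\le1/(n+1)$, and $h=\lceil1/\delta\rceil$ is both $O(n)$ and $O(s)$. For $j\ge1$, let $\kappa_j$ count the breaks in the window $[n+(j-1)h,\,n+jh)$. By (7),
$$\mathbb E\exp\Big(\tfrac12\sum_jj\kappa_j\Big)\le\exp\Big(h\phi^n\sum_je^{j/2-(j-1)}\Big)=O(1).$$
So $\sum_jj\kappa_j=O(K)$, except with probability $e^{-K}$. The sub-multisets of the multiset with $\kappa_j$ copies of $j$ are then distinct integer partitions of size $O(K)$. Therefore
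$$\prod_j(1+\kappa_j)\le2^{O(\sqrt K)}.$$
In particular, $O(\sqrt K)$ windows contain a break.

Given $\mu$, cut $r^t$ at depth $n$ and at both ends of each such window, ignoring depths of $t$ or more. Lemma 5 leaves $2^{O(s\sqrt K+K)}$ possibilities, except with probability $e^{-K}$. Refining within the windows adds a factor of at most $\prod_j(1+\kappa_j)^h=2^{O(s\sqrt K)}$.

*Breaks of depth less than $n$.* The set of the last $\min(n,t)$ items of $r^t$ is now known. Label the $d$th item from the end by one plus the number of breaks in $[d,n-1]$. These labels lie in $[n]$ and determine the rest of the partition.

By (7), the number $N_d$ of breaks of depth at least $d$ satisfies $\mathbb E2^{N_d}\le\exp(s\phi^d)$. So, except with probability $ne^{-K}$, every label obeys the bound
$$1+2(s\phi^d+K)\le7Kn\phi^{d-1},$$
where we used (4) and (5). The product of the labels is then at most $L=(7eK)^n2^W$. Summing $L/\prod_ix_i$ over all label vectors $(x_i)$ shows that at most $L(1+\ln n)^n$ vectors have product at most $L$.

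*The total count.* If $K\le\log^42n$, then $n\log K=O(\Delta)$. Otherwise (5) gives $n\log K=O(sK^{1/4}\log K)=O(s\sqrt K)$. Hence, except with probability $(m+3)e^{-K}$, the vector $S_t$ lies in a fixed family of size at most $2^a$, where
$$a=W+O(\Delta+s\sqrt K+K).$$

Next, the column $(Y_{it})_{i<t}$ indicates the last $t-X_t^t$ items of $r^{t-1}$, and $X_t^t$ is independent of $r^{t-1}$. Apply Lemma 5 for each value of $X_t^t$. The column lies in a fixed family of size $2^{O(s+K)}$, except with probability $e^{-K}$.

*The network.* Call a ranking *good* if all its states and columns lie in these families. It fails to be good with probability at most $m(m+4)e^{-K}\le\varepsilon$.

Run the chain $(S_t)$ with one change. Whenever it proposes a transition that occurs in no good ranking, substitute a fixed transition from the same state that does occur in one. This is always possible, by induction on the steps. The two chains can be coupled to agree on all good rankings.

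By (3), a successor is determined by a column, and a predecessor by a column and $S_t(t)$. Lemma 4 therefore applies with the above $a$ and $b=O(s+K)$. □

## 5 The Width of a Mallows Posterior

For fixed $\phi<1$, Theorem 2 approximates the prior with width $O(\log m)$. One might hope to do the same for posteriors by rebuilding the network after seeing the evidence. This fails even for disjoint comparisons. The tractable pairs of Kenig and Kimelfeld [2017, Theorem 2] follow one another along the reference ranking. We nest them instead.

Let $m=2k$, write $\underline j=k+1-j$ and $\overline j=k+j$, and let
$$\nu=\{\overline j\succ\underline j:1\le j\le k\}.$$
We call $\underline1,\dots,\underline k$ the *lower items*.

**Theorem 3.** *Fix $\varepsilon\in(0,1)$. For this evidence, uniformly in $\phi\in(0,1]$,*
$$w_\varepsilon(P_\nu)\ge\tfrac12m\log m-O(m\log\log m).$$
*For fixed $\phi<1$, also $w_\varepsilon(P_\nu)\le\frac12m\log m+O(m)$.*

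*Proof.* Insert the pairs in the order $j=1,\dots,k$. At step $j$ there are $N=2j-1$ slots, numbered from zero at the top. Put $\overline j$ in slot $p'$ and $\underline j$ in slot $p\ge p'$, with $\overline j$ first if $p=p'$. This adds $N+d_j$ inversions, where $d_j=p-p'$. Under $P_\nu$ the steps are therefore independent, with probabilities $\phi^{p-p'}/G_j$, where
$$G_j=\sum_{p=0}^{N-1}z_{p+1}\in[\,jz_N,\ Nz_N\,].$$
In particular, the evidence has probability $\phi^{k^2}\prod_jG_j/Z_m$.

Each of the two items enters any given slot with probability at most $1/j$. The lower item enters slot $p$ with probability $z_{p+1}/G_j\ge(p+1)/N^2$.

*Upper bound.* Since $G_j\ge N$, we have $\Pr(d_j=d)\le\phi^d$. For fixed $\phi<1$, it follows that $\sum_jd_j=O(k)$ with probability at least $1-\varepsilon$. There are at most $2^{O(k)}\prod_j(2j-1)=2^{k\log k+O(k)}$ such rankings. Let one hidden variable range over them and be the only parent of every comparison.

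*Point probabilities.* Fix the order of the lower items and the set of their positions. There are at most $4^k$ choices for that set. The numbers $d_k,\dots,d_1$ now determine the ranking: $\overline k$ is $d_k+1$ places above $\underline k$, and we delete this pair and continue. So every order of the lower items has probability at most
$$4^k\prod_j\frac{z_{2j-1}}{G_j}\le\frac{4^k}{k!}.$$

Assume $k$ is large. Put $\ell=\lceil\log k\rceil$, $k_0=\lceil k/\ell\rceil$ and $n=k-k_0$. Let $P$ be the law of the ranking induced on the $n$ lower items with $j>k_0$. Its point probabilities are at most $4^k/n!$, so we can take $H=n\log n-O(n)$.

*Locating.* We claim that under $P$, any set $B$ of at least $n/\ell$ items locates any $v\notin B$ at scale $\ell^{26}$.

Call the slots present after step $k_0$ *cells*. Later insertions subdivide them. A cell with $M$ slots grows at step $j$ with probability at most $2M/j$, and gains at most two slots. For $0\le\lambda\le\frac12$, its new size $M'$ therefore satisfies
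$$\mathbb E[e^{\lambda M'}\mid\text{past}]\le e^{\lambda M(1+8/j)}.$$
Since $\prod_{k_0<j\le k}(1+8/j)\le\ell^8$, iteration gives $\mathbb E\exp(M_{\rm final}/(2\ell^8))\le e^{1/2}$. With probability $1-O(1/k)$, every cell ends with at most $\ell^{10}$ slots.

Call the first $\lceil k/\ell^{12}\rceil$ cells *initial*. On the event just described, they never hold more than $O(k/\ell^2)$ slots. So $v$ enters an initial cell with probability $O(1/\ell)$. At each step, whatever the past, each other cell receives the lower item with probability at least $1/(4k\ell^{12})$.

Except with probability $O(1/\ell)$, we have $|B^\tau|\ge k/\ell^2$. A given run of $\ell^{16}$ consecutive non-initial cells then misses $B^\tau$ with probability at most $e^{-\ell^2/4}$. By a union bound, with probability $1-O(1/\ell)$, the item $v$ shares such a run with a member of $B^\tau$ and $g(v,B)\le\ell^{26}$. As $g\le n$ always, the claim follows.

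*Lower bound.* Apply Lemma 1 with $q=1$ and $\theta=\lceil n/\ell\rceil$. Each $(n-1)$-mixed item can be given scale $\ell^{26}$ in all three classes. Give the at most $6\theta$ other items scale $n$. Then $A=O(n\log\ell)$. Lemma 2(b), with $\beta=(1-\varepsilon)/2$, gives
$$w_\varepsilon(P_\nu)\ge w_\varepsilon(P)\ge k\log k-O(k\log\log k).\qquad\square$$

## 6 Conclusions

We determined how far hidden variables can reduce the width of a network containing all comparisons of a Mallows ranking. Exact networks need tables of size $(m!)^{1-o(1)}$. With fixed error, polynomial tables suffice precisely when $1-\phi=\Omega(1/\sqrt{\log m})$. For a simple posterior, they do not suffice at any dispersion. For the prior, a single chain over the variables $X_i^m-X_i^t$, truncated when error is allowed, matches our lower bounds to the precision stated.

The linear term in Theorem 1 and the leading constant in Theorem 2(b) remain open. So does the optimal width when only a prescribed sparse set of comparisons must appear in the network.
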